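# Minimizing the largest eigenvalue of a semidefinite finite element pencil at nearly the cost of one sparse factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the largest eigenvalue of a pencil $(A(x),B(x))$ whose matrices are affine in $x$ and are assembled from positive semidefinite element matrices of bounded size. The parameters range over a box cut by packing constraints, and $B(x)$ is positive definite there. Maximizing the fundamental frequency of a truss or a sheet of given volume is a problem of this kind. We give a deterministic method that finds a feasible point within a factor $1+\epsilon$ of the global minimum in $O((F+M)\,\epsilon^{-2}\ln^5(M\kappa/\epsilon))$ operations in exact real arithmetic. Here $M$ is the size of the input and $\kappa$ bounds the factor by which the matrices vary over the box. The number $F$ is the sum of the cubed front sizes of a given assembly tree, which is the usual bound for a single multifrontal Cholesky factorization. On a regular grid with $N$ cells and one parameter per cell, $F$ is $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three. The method solves no eigenvalue problem. It moves rank-one matrices between neighbouring fronts, and a weighted log-determinant pays for every move.

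**Keywords:** eigenvalue optimization, quasi-convexity, multifrontal method, topology optimization.

**MSC:** 65F15, 65F50, 90C22, 90C90.

## 1 Introduction

Let $\lambda_{\max}(x)$ be the largest eigenvalue of the symmetric problem of order $n$

$$A(x)u=\lambda B(x)u,\qquad A(x)=A_0+\sum_{j=1}^p x_jA_j,\quad B(x)=B_0+\sum_{j=1}^p x_jB_j. \tag{1}$$

The minimal maximum eigenvalue problem (MMEP) asks for

$$\lambda^*=\min_{x\in\mathcal H}\lambda_{\max}(x). \tag{2}$$

When $A$ is a mass matrix and $B$ a stiffness matrix, a minimizer is a design with the highest fundamental frequency [1]. Since both matrices vary, the objective is quasi-convex but in general not convex.

De Vlieger and Meerbergen [5] proposed a subspace method for (2) with large sparse matrices and proved that it converges. Superlinear local rates for methods of this type were obtained in [15]. These methods are meant for few parameters, and their cost is counted in large eigenvalue problems. With a direct solver, each of those requires a new sparse factorization. In topology optimization $p$ is as large as $n$, or larger. This raises a basic question: how much more does it cost to optimize a structure than to analyse it once?

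The existing bounds leave a wide gap. A two-dimensional grid is factored in $O(n^{3/2})$ operations [11]. Interior point methods, from the method of centers [4] to recent semidefinite solvers such as [19], work with dense matrices of order $n$ or $p$. For $p\approx n$, bisection with a standard path-following method costs about $n^{7/2}$ operations. Chordal conversion gives the bounds $n^{3/2}\tau^{13/2}$ [22] and $n\tau^{2\bar\omega+1/2}$ [13], up to logarithms, where $\tau$ is the treewidth and $\bar\omega$ the exponent of matrix multiplication. On the grid, $\tau\approx\sqrt n$. The smoothing method of [18] solves an eigenvalue problem in every iteration and has a sublinear rate. For mixed packing and covering semidefinite programs, a polylogarithmic iteration bound was announced in [14]. Its authors later reported an error and expect their argument to give a bound nearly linear in the number of variables. Running times comparable to one classical factorization are known for linear programs [6, 7].

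We close this gap for fixed relative accuracy, under three assumptions.

**(H1)** There are $m$ *elements* $e$. Each has a nonempty index set $I_e\subseteq\{1,\dots,n\}$ of size at most a constant $r$, a label $j(e)\in\{0,\dots,p\}$, and matrices $A^e,B^e\succeq0$ supported on $I_e$. The coefficients in (1) are $A_j=\sum_{j(e)=j}A^e$ and $B_j=\sum_{j(e)=j}B^e$.

**(H2)** $\mathcal H=\{x\in[0,1]^p: Px\le\mathbf 1\}$, where $p\ge1$, and $P$ has entries in $[0,1]$ and no zero row.

**(H3)** $B_0\succ0$, $A_0\ne0$, and a number $\kappa\ge2$ is known with $A(\mathbf 1)\preceq\kappa A_0$ and $B(\mathbf 1)\preceq\kappa B_0$.

Any nonnegative $P$ can be brought to the form (H2) by rescaling parameters. In design problems, $\kappa$ is essentially the ratio of the largest to the smallest admissible member size. We write $M=m+p+\operatorname{nnz}(P)$.

Let $F$ be the sum of the cubed front sizes of any assembly tree for the elements (Definition 1). Our main result, Theorem 9, finds $x\in\mathcal H$ with $\lambda_{\max}(x)\le(1+\epsilon)\lambda^*$ in

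$$O\big((F+M)\,\epsilon^{-2}\ln^5(M\kappa/\epsilon)\big) \tag{3}$$

operations. The bound does not depend on eigenvalue gaps, multiplicities, or the condition number of $B_0$. Unlike the interior point bounds, it is polynomial in $1/\epsilon$. Operations are exact real arithmetic, comparisons and square roots, together with a few scalar logarithms and exponentials.

Several ingredients are classical. Splitting a sparse semidefinite matrix into blocks, and the dual completion problem, go back to [2, 12]. They were brought to semidefinite programming in [10] and applied to topology optimization in [17]. Rank-one ascent on a log-determinant with a fixed gain per step is the mechanism of Khachiyan's rounding algorithm [16]. Matching covariance matrices on overlapping index sets recalls iterative proportional fitting [20]. Increasing the unknowns until an initial offset becomes negligible is the approach of Young [21].

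Two observations combine these ideas into (3). First, because the element matrices are semidefinite, the dual matrices of neighbouring fronts need only agree up to a factor close to one. Second, each front can be weighted in the potential by the cost of updating it. The work is then bounded by the increase of the potential, whose whole range is $F$ times a logarithm.

Section 2 collects properties of assembled matrices. Section 3 analyses an iteration for homogeneous matrix inequalities, and Section 4 applies it to (2). Examples follow in Section 5 and conclusions in Section 6.

For a matrix $X$, the principal submatrix on the index set $I$ is $X[I]$, and $X[I,J]$ is a general submatrix. A matrix indexed by $I$ is identified with its extension by zeros. Inverses, determinants and strict definiteness of such a matrix refer to its block on $I$, and an empty block has determinant one. We put $\langle X,Y\rangle=\operatorname{tr}(XY)$. Constants in $O(\cdot)$ depend only on $r$.

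## 2 Properties of assembled matrices

We describe sparsity in the language of the multifrontal method [8]. Every index is assumed to belong to some element, as it does under (H3).

**Definition 1** *An* assembly tree *is a rooted tree whose leaves are the elements and whose other nodes have two children. The* interface *$J_v$ of a node $v$ is the set of indices that occur both in an element below $v$ and in an element not below $v$. The* front *$I_v$ of a leaf is its index set. The front of any other node is the union of the interfaces of its children. We put*

$$s_v=\max\{1,|I_v|\},\qquad F=\sum_v s_v^3 .$$

The nodes whose fronts contain a given index form the smallest subtree connecting the elements that contain it. Hence $I_u\cap I_v=J_v$ when $u$ is the parent of $v$, and we also call $J_v$ the interface of that edge. Moreover, the sets $R_v=I_v\setminus J_v$ partition $\{1,\dots,n\}$.

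Suppose that $G\succ0$ is a sum of symmetric matrices supported on the elements. Its multifrontal factorization runs from the leaves to the root. At $v$ it forms a frontal matrix $\Phi_v$ on $I_v$, which is either the element matrix or the sum of the Schur complements received from the children. It then eliminates $R_v$ and passes the Schur complement on $J_v$ to the parent. This costs $O(F)$ operations. The bound can be pessimistic for trees whose fronts eliminate few indices, but it has the right order for nested dissection of a grid.

**Lemma 1** *For such a matrix $G$, let $S_v=(G^{-1}[I_v])^{-1}$.*

*(a) A symmetric matrix $X$ supported on $I_v$ satisfies $X\preceq G$ if and only if $X\preceq S_v$.*

*(b) All $G^{-1}[I_v]$ and $S_v$ can be computed in $O(F)$ operations.*

Proof. Part (a) follows from the identity

$$w^TS_vw=\min\{u^TGu:\ u \text{ equals } w \text{ on } I_v\}.$$

Part (b) is selected inversion [9]. Let $T_v$ extend a vector $w$ on $J_v$ to $I_v$ by the values $-\Phi_v[R_v]^{-1}\Phi_v[R_v,J_v]\,w$ on $R_v$. Block inversion gives

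$$G^{-1}[I_v]=T_v\,G^{-1}[J_v]\,T_v^T+\Phi_v[R_v]^{-1}.$$

Since $J_v$ lies in the front of the parent, this can be evaluated from the root downwards with $O(s_v^3)$ operations at $v$. □

The next lemma is an approximate form of the completion theorem of [12].

**Lemma 2** *Let the tree have depth $d$, let $\rho\ge1$, and let $Z_v\succ0$ be given on each front. Suppose that $Z_u[I_u\cap I_v]\preceq\rho\,Z_v[I_u\cap I_v]$ for every ordered pair of adjacent nodes. Then there is a matrix $Z\succeq0$ of order $n$ with*

$$\rho^{-d}Z_v\preceq Z[I_v]\preceq\rho^{d}Z_v\qquad\text{for all }v. \tag{4}$$

Proof. We construct a centred random vector $\xi$ from the root downwards and take $Z$ to be its covariance. We prove (4) with the depth of $v$ in place of $d$. On the front of the root, give $\xi$ the prescribed covariance.

Let $v$ have depth $t\ge1$. The Schur complement formula gives

$$Z_v=T\,Z_v[J_v]\,T^T+C,\qquad T=Z_v[I_v,J_v]\,Z_v[J_v]^{-1},$$

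where $C\succeq0$ is supported on $R_v$. The entries of $\xi$ on $J_v$ have been defined, and those on $R_v$ have not. Set $\xi_{I_v}=T\xi_{J_v}+\zeta$, where $\zeta$ is centred, independent of everything before, and has covariance $C$. This leaves $\xi_{J_v}$ unchanged and yields

$$Z[I_v]=T\,Z[J_v]\,T^T+C.$$

By the claim for the parent and the hypothesis, $Z[J_v]$ lies between $\rho^{-t}Z_v[J_v]$ and $\rho^tZ_v[J_v]$. Comparing the two displays proves the claim for $v$. □

Depth is no restriction, by a balancing argument of the kind used in [3].

**Lemma 3** *An assembly tree with $m$ leaves and cost $F$ can be replaced, in $O(F\ln 2m)$ operations, by one of depth $O(\ln 2m)$ and cost $O(F\ln 2m)$.*

Proof. Call a connected set of nodes a *piece*, and call the edges leaving it its *exits*. An index that occurs in an element of a piece and in an element outside it lies in the interface of an exit.

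Let $Q$ be a piece with at least two nodes and at most two exits. Removing a centroid leaves at most three components, each with at most $|Q|/2$ nodes. At most one of them has three exits. From that component, remove the median of the three inner endpoints of its exits. Each resulting component contains at most one of those endpoints, counted with multiplicity, and so has at most two exits. Thus $Q$ splits into at most seven parts. Each part is a single node, or has at most $|Q|/2$ nodes and at most two exits.

Apply this recursively, starting with the whole tree. There are $O(\ln 2m)$ levels. Build an assembly tree for the elements of $Q$ by joining, in any binary order, the trees of those parts that contain elements. This creates at most six nodes. Their fronts lie in the union of the interfaces of the exits of the parts, and there are at most 21 such exits. On one level, each original edge is an exit of at most two parts. Each level therefore contributes $O(F)$ to the new cost. Finding the parts, and finding the new fronts by counting occurrences of indices, also takes $O(F)$ operations per level. □

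Finally, we need the standard fact that an indefinite factorization can be updated in quadratic time.

**Lemma 4** *Let $Y$ be a symmetric matrix of order $s$, subject to updates $Y\leftarrow Y\pm zz^T$. After $O(s^3)$ initial operations, and with $O(s^2)$ operations per update, one can either produce a vector $w$ with $w^TYw>0$ or conclude that $Y\preceq0$.*

Proof. Maintain a nonsingular $V$ for which $V^TYV$ is diagonal with entries in $\{1,-1,0\}$. Symmetric elimination provides the first $V$. If an entry equals $1$, the corresponding column of $V$ serves as $w$. Otherwise $Y\preceq0$.

For an update, group the coordinates according to the three diagonal values. On each group, apply a Householder reflection that maps the corresponding part of $V^Tz$ to a multiple of a coordinate vector. Absorbing these reflections in $V$ does not change $V^TYV$. Now $V^T(Y\pm zz^T)V$ is diagonal except for one principal block of order at most three, which a congruence reduces to the required form. □

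## 3 Convergence theory for a sequence of local steps

We first treat homogeneous inequalities in which each unknown has only a local effect.

**Definition 2** *A* local system *in the unknowns $y\in\mathbb R^q$ is a finite list of inequalities*

$$A^{(i)}(y)\prec B^{(i)}(y). \tag{5}$$

*Inequality $i$ has its own assembly tree $\mathcal T_i$, of depth $d_i$, and*

$$A^{(i)}(y)=\sum_{v\text{ leaf of }\mathcal T_i}\ \sum_k y_kA_{vk},\qquad B^{(i)}(y)=\sum_{v\text{ leaf of }\mathcal T_i}\ \sum_k y_kB_{vk},$$

*where $A_{vk},B_{vk}\succeq0$ are supported on $I_v$. We require $G^{(i)}:=B^{(i)}(\mathbf 1)\succ0$. Each leaf has at most $r$ indices and involves at most three unknowns. Each unknown occurs in at least one and at most six leaves.*

A scalar inequality corresponds to a tree with one node and depth zero. Let $\hat F$ be the sum of the costs of all the trees. For $v\in\mathcal T_i$, let $S_v$ be the matrix of Lemma 1 for $G^{(i)}$. Give each node the weight

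$$\omega_v=\max\{s_u^2:\ u=v\text{ or }u\text{ is adjacent to }v\}.$$

The product $\omega_vs_v$ is at most the largest $s_u^3$ in this neighbourhood, and each node lies in at most four neighbourhoods. Hence

$$\Omega:=\sum_v\omega_vs_v\le4\hat F. \tag{6}$$

The iteration keeps a vector $y\ge0$ and a matrix $X_v\succ0$ on each front, with

$$\sum_{v\in\mathcal T_i}(X_v-S_v)=B^{(i)}(y)-A^{(i)}(y)\qquad\text{for all }i. \tag{7}$$

Its decisions are based on the dual matrices $Z_v=\omega_vX_v^{-1}$.

**Algorithm 1 (exchange and growth)**

**Input:** a local system, $\Gamma\ge1$, and $0<\delta\le1/(2\max_id_i+2)$.

1. Set $\rho=1+\delta$, $c=\delta/(3\Gamma)$, $y=0$, and $X_v=S_v$ for all $v$.
2. As long as one of the following steps is available, perform one. In both, $t=\delta\omega/(16b)$, where $\omega$ is the smallest weight of a node involved in the step.
   - *Exchange.* Suppose that $u,v$ are adjacent, $w$ is supported on $I_u\cap I_v$, and
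   $$b:=w^TZ_uw>\rho\,w^TZ_vw .$$
   Add $tww^T$ to $X_u$ and subtract it from $X_v$.
   - *Growth.* Suppose that an unknown $y_k$ satisfies
   $$b:=\sum_v\langle B_{vk},Z_v\rangle>\rho\Big(c+\sum_v\langle A_{vk},Z_v\rangle\Big).$$
   Add $t$ to $y_k$, and add $t(B_{vk}-A_{vk})$ to $X_v$ for each leaf in which $y_k$ occurs.
3. If $X_v\succ S_v$ for all $v$, return $y$. Otherwise report failure.

Both steps preserve (7). We measure progress by

$$\Pi=\sum_v\omega_v\ln\frac{\det X_v}{\det S_v}-c\sum_ky_k ,$$

which is zero initially.

### 3.1 The potential and the work

**Lemma 5** *Every step keeps all $X_v$ positive definite and increases $\Pi$ by at least $\delta^2\omega/64$. At all times, $\Pi\le\Omega\ln(\Omega/c)$.*

Proof. Either step replaces $X_v$ by $X_v+t(E_v^+-E_v^-)$ with $E_v^\pm\succeq0$. It increases $c\sum_ky_k$ by $tc'$, where $c'=0$ for an exchange and $c'=c$ for a growth step. Put $b_v=\langle E_v^+,Z_v\rangle$ and $a_v=\langle E_v^-,Z_v\rangle$. Then $b=\sum_vb_v$, and $a:=c'+\sum_va_v$ satisfies $b>\rho a$. In particular,

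$$b-a\ge\delta b/2,\qquad a+b\le2b.$$

Let $Y_v=X_v^{-1/2}(E_v^+-E_v^-)X_v^{-1/2}$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

$$\|Y_v\|_{\mathrm F}\le\frac{a_v+b_v}{\omega_v}\le\frac{2b}{\omega}.$$

Thus $t\|Y_v\|_2\le\delta/8$, and definiteness is preserved. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the increase of $\Pi$ is at least

$$t(b-a)-t^2\sum_v\frac{(a_v+b_v)^2}{\omega_v}\ \ge\ \frac{t\delta b}{2}-\frac{4t^2b^2}{\omega}=\frac{\delta^2\omega}{64}.$$

For the upper bound, let $\nu$ be the total number of nodes and $\sigma=\sum_ky_k$. Lemma 1(a) gives $S_u\preceq G^{(i)}$ for $u\in\mathcal T_i$. By (7), every $v\in\mathcal T_i$ satisfies

$$X_v\preceq\sum_{u\in\mathcal T_i}X_u\preceq(\nu+\sigma)\,G^{(i)}.$$

A second application of Lemma 1(a) yields $X_v\preceq(\nu+\sigma)S_v$. Therefore $\Pi\le\Omega\ln(\nu+\sigma)-c\sigma$. Bounding the logarithm by its tangent at $\Omega/c$ gives

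$$\Pi\le\Omega\ln(\Omega/c)+c\nu-\Omega\le\Omega\ln(\Omega/c),$$

because $c\le1$ and $\nu\le\Omega$. □

**Lemma 6** *Algorithm 1 can be implemented so that a step, including the selection of the next one, costs $O(\omega)$ operations. Initialization and the final test cost $O(\hat F)$.*

Proof. Store all $X_v$ and $Z_v$. For each ordered pair of adjacent nodes, with $J=I_u\cap I_v$, maintain the test matrix

$$Z_u[J]-\rho Z_v[J]$$

as in Lemma 4. An exchange is available for this pair exactly when its test matrix has a positive direction. For each unknown, store the two sums of the growth test. Keep the available steps in a doubly linked list. By Lemmas 1 and 4, all this is set up in $O(\hat F)$ operations. The final test needs one Cholesky factorization per front.

An exchange between $u$ and $v$ changes $Z_u$ and $Z_v$ by matrices of rank one, given by the Sherman–Morrison formula. Only the test matrices of the at most five edges that meet $u$ or $v$ change. Each has order at most $\max\{s_u,s_v\}$ and receives at most two rank-one updates. If $u$ or $v$ is a leaf, a bounded number of growth tests must be recomputed, each at constant cost. The total is $O(\max\{s_u,s_v\}^2)$, and

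$$\max\{s_u,s_v\}^2\le\min\{\omega_u,\omega_v\}=\omega.$$

A growth step changes a bounded number of leaves. Their matrices, the test matrices of their edges, and the affected growth tests have bounded size and number. They are recomputed in $O(1)$ operations. □

### 3.2 The convergence theorem

**Theorem 7** *Algorithm 1 stops after $O(\hat F\,\delta^{-2}\ln(\hat F\Gamma/\delta))$ operations. Any vector it returns is nonnegative and satisfies (5). It returns a vector whenever there is a $y^*$ with*

$$y^*\ge\mathbf 1,\qquad\sum_ky_k^*\le\Gamma,\qquad\rho^{2d_i+2}A^{(i)}(y^*)\preceq B^{(i)}(y^*)\quad\text{for all }i. \tag{8}$$

Proof. By Lemma 5, the values of $\omega$ over all steps add up to at most $64\delta^{-2}\Omega\ln(\Omega/c)$. Lemma 6 and (6) give the operation count. If the final test succeeds, the left side of (7) is positive definite, because the fronts cover all indices. This is (5).

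Now assume (8), and consider the state in which no step is available. Define

$$\alpha_i=\sum_{v\text{ leaf of }\mathcal T_i}\sum_ky_k^*\langle A_{vk},Z_v\rangle,\qquad \beta_i=\sum_{v\text{ leaf of }\mathcal T_i}\sum_ky_k^*\langle B_{vk},Z_v\rangle.$$

All growth tests fail. Multiplying them by $y_k^*$ and summing gives

$$\sum_i\beta_i\le\rho\sum_i\alpha_i+\rho c\Gamma. \tag{9}$$

All exchange tests fail as well, so Lemma 2 applies to each tree and provides a matrix $Z^{(i)}$. Since the $A_{vk}$ and $B_{vk}$ are positive semidefinite, (4) and (8) imply

$$\alpha_i\le\rho^{d_i}\langle A^{(i)}(y^*),Z^{(i)}\rangle\le\rho^{-d_i-2}\langle B^{(i)}(y^*),Z^{(i)}\rangle\le\rho^{-2}\beta_i. \tag{10}$$

Insert this in (9). As $1-1/\rho=\delta/\rho$ and $c\Gamma=\delta/3$, we obtain $\sum_i\beta_i\le\rho^2/3$. Each $\beta_i$ is nonnegative. Using $y^*\ge\mathbf 1$ and the last inequality of (10), we get

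$$\langle G^{(i)},Z^{(i)}\rangle\le\langle B^{(i)}(y^*),Z^{(i)}\rangle\le\rho^{d_i+2}/3.$$

For $G\succ0$ and $Z\succeq0$, the largest eigenvalue of $G^{1/2}ZG^{1/2}$ is at most its trace. Hence $Z\preceq\langle G,Z\rangle\,G^{-1}$. For $v\in\mathcal T_i$ it follows that

$$Z_v\preceq\rho^{d_i}Z^{(i)}[I_v]\preceq\frac{\rho^{2d_i+2}}3\,S_v^{-1}\prec S_v^{-1},$$

since $\rho^{2d_i+2}\le\exp(1)<3$. Thus $X_v=\omega_vZ_v^{-1}\succ S_v$ for every $v$, and the final test succeeds. □

## 4 A multifrontal method for the minimal maximum eigenvalue problem

Under (H1)–(H3), one parameter may act on many elements, and one row of $P$ may contain many parameters. We make the problem local by introducing copies and partial sums.

Append the rows $x_j\le1$ to $P$. After homogenization, the question whether $\lambda^*\le\lambda$ concerns nonnegative unknowns $z_0,\dots,z_p$ with $z_0>0$ and

$$\sum_ez_{j(e)}A^e\preceq\lambda\sum_ez_{j(e)}B^e,\qquad\sum_{j=1}^pP_{ij}z_j\le z_0\quad\text{for all }i. \tag{11}$$

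Terms with $P_{ij}=0$ are omitted. Balance the assembly tree by Lemma 3. Let $h=O(\ln M)$ be a positive integer that bounds its depth and the depths of the auxiliary trees below. For an accuracy $0<\gamma\le1$, set

$$\delta=\frac{\gamma}{12h},\qquad\rho=1+\delta,\qquad\theta=\rho^2.$$

The local system has three parts.

1. *Copies.* For each $j$, take a balanced binary tree with one leaf for each occurrence of $z_j$ in (11). Every node carries an unknown, called a copy of $z_j$, and the root carries $z_j$ itself. For adjacent copies $y,y'$, impose $y<\theta y'$ and $y'<\theta y$. Replace each occurrence of $z_j$ in (11) by its own copy.

2. *Partial sums.* For each row of $P$, take a balanced binary tree whose leaves carry the terms of that row. Every other node carries a new unknown $y$, with the inequality $f+f'<\theta y$, where $f,f'$ are the quantities carried by its children. If $f$ is the quantity at the root and $y$ is the row's copy of $z_0$, impose $f<\theta y$.

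3. *The pencil.* With $y_e$ the copy assigned to element $e$, impose
$$\sum_ey_eA^e\prec\lambda\sum_ey_eB^e$$
on the balanced assembly tree.

This is a local system with $q=O(M)$ unknowns and $\hat F=O(F\ln M+M)$. Every inequality except the last is scalar.

**Lemma 8** *Given $\lambda>0$ and $0<\gamma\le1$, one can either find $x\in\mathcal H$ with $\lambda_{\max}(x)\le\exp(\gamma)\lambda$, or conclude correctly that $\lambda^*>\exp(-\gamma)\lambda$. This takes $O((F+M)\gamma^{-2}\ln^4(M\kappa/\gamma))$ operations.*

Proof. Put $\eta=\delta/(4p\kappa)$ and run Algorithm 1 with $\Gamma=2q/\eta$. The condition $\delta\le1/(2h+2)$ holds. Since $n\le rm$, the number $\hat F$ is polynomial in $M$. Theorem 7 therefore gives the operation count.

Suppose that a vector is returned. Every copy of $z_j$ lies between $\theta^{-h}z_j$ and $\theta^hz_j$. The strict inequality at the root of any row shows that $z_0>0$. Chaining the inequalities of row $i$ gives

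$$\sum_jP_{ij}z_j\le\theta^{3h+1}z_0.$$

Hence $x_j=\theta^{-3h-1}z_j/z_0$, for $1\le j\le p$, defines a point of $\mathcal H$. With $x_0=1$, every element satisfies

$$\theta^{-h}x_{j(e)}\le y_e/z_0\le\theta^{4h+1}x_{j(e)}.$$

The inequality for the pencil now gives $A(x)\preceq\theta^{5h+1}\lambda B(x)$. Finally, $\theta^{5h+1}\le\rho^{12h}\le\exp(\gamma)$.

It remains to show that a vector is returned when $\lambda\ge\exp(\gamma)\lambda^*$. Let $x^*$ solve (2), and put $\tilde x=(x^*+\eta\mathbf 1)/\rho$. The entries of $P$ are at most one, so

$$(P\tilde x)_i+p\eta\le\frac{1+p\eta}{\rho}+p\eta\le1. \tag{12}$$

By (H1) and (H3),

$$A(\tilde x)\preceq A(x^*)+\eta\kappa A_0\preceq\rho A(x^*),\qquad B(\tilde x)\succeq\rho^{-1}B(x^*).$$

Thus $\lambda_{\max}(\tilde x)\le\rho^2\lambda^*$.

Give every copy of $z_0$ the value $1$, and every copy of $z_j$ the value $\tilde x_j$. Give each partial sum unknown the sum of the terms below it, plus $\eta$ times their number. By (12), all scalar inequalities hold with $\le$ even when their factor $\theta$ is removed. They therefore have the margin $\rho^2$ that (8) requires at depth zero. The inequality for the pencil has margin $\rho^{2h+2}$, because $\lambda\ge\exp(\gamma)\lambda^*\ge\rho^{2h+4}\lambda^*$.

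All the values lie in $[\eta/2,1]$. Multiplying them by $2/\eta$ gives a vector $y^*$ satisfying (8), and Theorem 7 excludes failure. □

We use this test in a bisection whose accuracy increases as the interval shrinks.

**Algorithm 2 (multifrontal MMEP)**

1. Set $x=0$, $\lambda_+=\operatorname{tr}(B_0^{-1}A_0)$ and $\lambda_-=\lambda_+/(n\kappa)$.
2. While $\lambda_+>(1+\epsilon)\lambda_-$:
   - Apply Lemma 8 with $\lambda=\sqrt{\lambda_-\lambda_+}$ and $\gamma=\min\{1,\frac14\ln(\lambda_+/\lambda_-)\}$.
   - If a point is found, store it as $x$ and set $\lambda_+=\exp(\gamma)\lambda$. Otherwise set $\lambda_-=\exp(-\gamma)\lambda$.
3. Return $x$, $\lambda_-$ and $\lambda_+$.

**Theorem 9 (main theorem)** *Assume (H1)–(H3), let an assembly tree of cost $F$ be given, and let $0<\epsilon\le1$. Algorithm 2 is deterministic and returns $x\in\mathcal H$ and $\lambda_\pm$ with*

$$\lambda_-\le\lambda^*\le\lambda_{\max}(x)\le\lambda_+\le(1+\epsilon)\lambda_- .$$

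*It uses $O((F+M)\,\epsilon^{-2}\ln^5(M\kappa/\epsilon))$ operations in exact real arithmetic.*

Proof. Lemma 1(b), applied to $B_0$, gives

$$\operatorname{tr}(B_0^{-1}A_0)=\sum_{j(e)=0}\langle A^e,B_0^{-1}[I_e]\rangle$$

in $O(F)$ operations. This trace is positive and lies between $\lambda_{\max}(0)$ and $n\lambda_{\max}(0)$. On $\mathcal H$ we have $A(x)\succeq A_0$ and $B(x)\preceq\kappa B_0$, so $\lambda^*\ge\lambda_{\max}(0)/\kappa$. The inequalities $\lambda_-\le\lambda^*\le\lambda_{\max}(x)\le\lambda_+$ therefore hold initially, and Lemma 8 preserves them.

Write $\Delta=\ln(\lambda_+/\lambda_-)$ and $\ell=\ln(M\kappa/\epsilon)$. Initially $\Delta=\ln(n\kappa)=O(\ell)$. Each pass replaces $\Delta$ by $\Delta/2+\gamma\le3\Delta/4$. There are thus $O(1+\ln\ell)$ passes with $\gamma=1$.

In the remaining passes, $\gamma=\Delta/4$ decreases at least geometrically and stays above $\epsilon/8$. Their values of $\gamma^{-2}$ add up to $O(\epsilon^{-2})$. By Lemma 8, the total cost is

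$$O\big((F+M)\,\ell^4(\epsilon^{-2}+\ln\ell)\big),$$

which implies the stated bound. □

## 5 Examples

### 5.1 Eigenfrequency design

Take a structure with $p$ members, such as bars of a truss or cells of a sheet of variable thickness. Member $j$ has size $t_j\ge t_{\min}>0$, and the volume constraint is $\sum_jl_jt_j\le V$ with $l_j>0$. The mass and stiffness matrices are

$$\hat A_0+\sum_jt_j\hat A_j\qquad\text{and}\qquad\sum_jt_j\hat B_j.$$

Here $\hat A_0\succeq0$ is a diagonal nonstructural mass, and $\hat A_j,\hat B_j\succeq0$ are element matrices of bounded size. We assume that the mass matrix is nonzero and that the supports make the stiffness matrix positive definite. For trusses this is the problem studied in [18], with lumped nonstructural mass.

Assume $V'=V-t_{\min}\sum_jl_j>0$, and substitute $t_j=t_{\min}+x_jV'/l_j$. Then $\mathcal H=\{x\ge0:\sum_jx_j\le1\}$. Each member yields two elements, with labels $0$ and $j$, and each point mass is an element with label $0$. Assumptions (H1)–(H3) hold with

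$$\kappa=1+\frac{V}{t_{\min}\min_jl_j}.$$

The fundamental angular frequency is $\lambda_{\max}(x)^{-1/2}$.

### 5.2 Grids and ground structures

**Corollary 10** *For the problem of §5.1, a feasible design whose fundamental frequency is within a factor $1+\epsilon$ of the global maximum can be computed in $O(W\epsilon^{-2}\ln^5(N\kappa/\epsilon))$ operations, with $W$ as follows.*

| Structure | Parameters | $W$ |
|---|---|---|
| Square grid with $N$ cells | $O(N)$ | $N^{3/2}$ |
| Cubic grid with $N$ cells | $O(N)$ | $N^{2}$ |
| Truss with $N$ joints and all connecting bars | $O(N^2)$ | $N^{3}$ |

*Each vertex or joint is assumed to carry a bounded number of degrees of freedom. On the grids, each member involves only the vertices of one cell, and each cell has a bounded number of members.*

Proof. For a grid of dimension $d$, halve the boxes cyclically along the coordinate directions. Level $l$ has at most $2^l$ boxes, with fronts of size $O((N/2^l)^{1-1/d})$. Hence

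$$F=O\Big(\sum_{l\ge0}2^l\,(N/2^l)^{3-3/d}\Big),$$

which is $O(N^{3/2})$ for $d=2$ and $O(N^2)$ for $d=3$.

For the truss, place the bars in an $N\times N$ table indexed by their ends, with the point masses on the diagonal. Halve the table alternately by rows and columns. A square of side $s$ involves at most $2s$ joints, and there are $O((N/s)^2)$ such squares. The intermediate rectangles obey the same bounds up to constants. Summing $O(N^2s)$ over the successively halved values of $s$ gives $F=O(N^3)$.

In all three cases $M=O(W)$, so Theorem 9 applies. □

The first two values of $W$ are the operation counts of nested dissection, and the third is that of a dense Cholesky factorization. On a square finite element grid, no ordering of classical elimination improves the order $N^{3/2}$ [11]. In the third case, the total cost is proportional to $p^{3/2}$ apart from the stated factors. For fixed $\epsilon$ and polynomially bounded $\kappa$, this is asymptotically less than the cost of writing down one dense Newton matrix in the design parameters.

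## 6 Conclusions

For affine pencils satisfying (H1)–(H3), the global minimum of the largest eigenvalue can be approximated to any fixed relative accuracy within a polylogarithmic factor of the multifrontal bound for one factorization, plus the input size. The number of parameters enters only through the input size, and the variation of the matrices enters only through its logarithm.

The result is an operation count in exact arithmetic, and we have not analysed rounding errors or tested an implementation. It does not cover nonaffine parameters, such as the beam heights in the floor example of [5]. The iteration is sequential, so it leaves open the question on parallel iterations raised in [14]. We also do not know whether the factor $\epsilon^{-2}$ can be made logarithmic, or whether the optimization can share the speedup that fast matrix multiplication gives to a factorization.
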